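# One Confidence Function for Many Error Types: The Exact Cost in Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selective classifier abstains when a confidence function falls below a threshold. If only accuracy is constrained, a single confidence function is optimal for every target, by Chow's rule. We ask whether this remains true when error types such as false positives, sensitivity or positive predictive value (PPV) are constrained too, and we answer for every subset of the usual binary metrics. Consider a sequence of increasingly strict targets. Allow coverage to be a factor $1+\lambda$ below optimal and the misclassification target to be exceeded by a factor $1+\sigma$, with all other targets met exactly. If accuracy is constrained alone or not at all, there is no cost. If it is combined only with predictive values, one confidence function always suffices if and only if $\lambda^{1/3}+\sigma^{1/3}\ge1$. For every other combination the condition is $\lambda^{1/2}+\sigma^{1/2}\ge1$. In particular, half of the optimal coverage can always be kept, however many targets there are. With three classes no constant suffices: the exact factor is $1+\ln(1/c)$ when the optimal coverages are at least $c$. We also give an explicit confidence function that makes all the binary metrics monotone, and a distribution-free algorithm.

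## 1 Introduction

Selective classifiers withhold their least reliable predictions [Chow, 1970, Geifman and El-Yaniv, 2017]. Jemelen et al. [2026] certify eight selective metrics, separately or jointly, by tuning the threshold of a given confidence function. Their bounds on conditional metrics are not monotone in the threshold, and no threshold may meet all the targets at once. Would a better confidence function remove these difficulties?

The question is whether the optimal selections are *nested*. With one confidence function, a case withheld under a lenient guarantee is also withheld under a stricter one. This is what allows each prediction to carry a single confidence grade.

Table 1 shows that nesting has a cost.

| Cell | Prediction | Cases | Errors |
|---|---|---|---|
| A | positive | 4860 | 5 |
| B | positive | 5140 | 95 |
| C | negative | 140 | 45 |

Table 1: **No ranking is optimal for two guarantees.** Let $x_A,x_B,x_C$ be the accepted fractions. A misclassification risk of at most 1% means $x_B+x_C\le x_A$, and the optimum is A∪B, with 10,000 cases. Also requiring a false positive rate of at most 5% adds $x_A+19x_B\le x_C$. This forces $x_B=0$ and $x_A=x_C$, so the optimum is A∪C, with 5,000 cases. The perfectly calibrated ranking A, B, C never meets the stricter guarantee. Any ranking that keeps a fraction $\rho$ of the strict optimum keeps at most $1-\rho/2$ of the lenient one, so it loses at least a third of one of them.

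**Related Work.** For a single loss, ranking by conditional risk is optimal at all targets [Chow, 1970, Franc et al., 2023]. That ranking can be suboptimal for balanced error [Narasimhan et al., 2024], and raising a confidence threshold can harm some groups [Jones et al., 2021]. Closest to our work, Ndaoud et al. [2024] and Rava and Gang [2026] show that two thresholds are optimal for one pair of selective type I and type II targets. Rava and Gang also give finite-sample guarantees without a grid correction, and show that the union of two passing rules still passes. We use this union property in Lemma A1, and the cost-free case without accuracy follows quickly from it. Nested solutions are studied in incremental optimization [Hartline and Sharp, 2006], and the weights in Proposition 4 are those of Ball and Queyranne [2009] for online booking. We know of no earlier bound on the cost of nesting under several selective metrics.

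**Our Contributions.**

1. **A two-point principle.** In binary classification, one confidence function can meet a family of requirements as soon as every two of them are compatible.
2. **Exact costs.** We determine the trade-off between coverage and accuracy for every set of metrics.
3. **Monotone metrics.** One explicit confidence function makes all the metrics improve with the threshold, at every prevalence.
4. **More classes.** With three classes the cost is unbounded, and we compute it exactly.
5. **Algorithm.** The square-root trade-off is achieved from a finite sample, starting from any confidence function.

## 2 Problem setting: selective metrics, targets and schedules

Let $(X,Y)\sim\mathbb P$ take values in $\mathcal X\times\{0,1\}$, and fix a classifier $f$. We assume nothing about $\mathbb P$ or $f$.

**Selective metrics.** A selection function $g:\mathcal X\to[0,1]$ gives the probability of accepting an input. Write $\mathrm{FP}(g)=\mathbb E[g(X)\mathbb 1(f(X)=1,Y=0)]$, and define TP, FN and TN likewise. The four masses sum to the coverage $\phi(g)$. Each metric $m$ is a ratio $E_m/D_m$, with $0/0=0$.

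| Metric | $E_m$ | $D_m$ |
|---|---|---|
| Misclassification risk $R$ | FP + FN | $\phi$ |
| False positive risk $R_{\rm FP}$ | FP | $\phi$ |
| False negative risk $R_{\rm FN}$ | FN | $\phi$ |
| FPR = 1 − specificity | FP | FP + TN |
| FNR = 1 − sensitivity | FN | FN + TP |
| 1 − PPV | FP | FP + TP |
| 1 − NPV | FN | FN + TN |

Table 2: The metrics of Jemelen et al. [2026], written as error rates, together with the negative predictive value (NPV). We call all of them except $R$ *one-sided*.

**Targets.** Fix a set $M$ of metrics. A target is a vector $r\in[0,1]^M$. We say that $g$ *meets $r$ with margin $\gamma\ge0$* if

$$E_m(g)+\gamma\le r_mD_m(g)\qquad\text{for every }m\in M\text{ with }r_m<1 .$$

The margin is zero unless stated. Let $c^*(r)$ be the largest coverage of any selection function meeting $r$. A *schedule* is a finite sequence of targets $r^1\le\dots\le r^k$, ordered coordinatewise from strict to lenient.

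**Confidence functions.** A confidence function $\kappa(x,\xi)$ may use an independent uniform variable $\xi\in[0,1]$. Its threshold $\theta$ gives the selection $g_\theta(x)=\Pr_\xi(\kappa(x,\xi)\ge\theta)$. Our binary constructions use $\xi$ only to break ties.

For $\sigma\ge0$, let $r[\sigma]$ be $r$ with the coordinate $r_R$ replaced by $\min\{1,(1+\sigma)r_R\}$. If $R\notin M$, then $r[\sigma]=r$.

**Definition 1.** *Let $\lambda,\sigma\ge0$. A confidence function $(\lambda,\sigma)$-serves a schedule if, for each $i$, there is a threshold $\theta_i$ such that*

$$\phi(g_{\theta_i})\ge\frac{c^*(r^i)}{1+\lambda}\qquad\text{and}\qquad g_\theta\text{ meets }r^i[\sigma]\text{ for all }\theta\ge\theta_i .$$

*The pair $(\lambda,\sigma)$ is attainable for $M$ if, for every $\mathbb P$, $f$ and schedule, some confidence function $(\lambda,\sigma)$-serves it.*

The confidence function may depend on $\mathbb P$ and on the schedule. Raising its threshold never breaks a guarantee. Our lower bounds use only the condition at $\theta=\theta_i$.

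**Two-threshold rules.** Let $e(x)=\mathbb P(Y\ne f(X)\mid X=x)$ and $p_j=\mathbb P(f(X)=j)$. The position of $x$ within its predicted class is

$$Q(x,\xi)=\mathbb P\big(f(X)=f(x),\,e(X)<e(x)\big)+\xi\,\mathbb P\big(f(X)=f(x),\,e(X)=e(x)\big).$$

On $\{f=j\}$, the law of $Q$ is Lebesgue measure on $[0,p_j]$, and $e=e_j(Q)$ almost surely for a nondecreasing function $e_j$. Hence $F_j(a)=\int_0^ae_j$ is convex.

The rule $h_{a,b}$ accepts the predicted positives with $Q\le a$ and the predicted negatives with $Q\le b$. It has coverage $a+b$, with $\mathrm{FP}=F_1(a)$ and $\mathrm{FN}=F_0(b)$.

## 3 Control of several metrics with one confidence function

All proofs are in Supplementary A and B.

**Reduction to pairs.** The first result needs no ordering of the targets.

**Proposition 1.** *Let $(u_i,r^i)_{i\in I}$ be any family of coverages and targets, possibly infinite. The following are equivalent.*

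1. *Some confidence function has, for every $i$, a threshold of coverage $u_i$ that meets $r^i$.*
2. *Whenever $u_i\le u_j$, there are selection functions $g\le g'$ of coverages $u_i,u_j$ that meet $r^i,r^j$ respectively.*

*The confidence function can be chosen so that $\phi(g_\theta)=1-\theta$ on $[0,1]$. The equivalence also holds with any fixed margin.*

**The exact cost.** Our main result covers every set of metrics.

**Proposition 2.** *Let $M$ be a set of metrics from Table 2.*

1. *If $R\notin M$ or $M=\{R\}$, then $(0,0)$ is attainable.*
2. *If $M$ consists of $R$ and one or both predictive values, then $(\lambda,\sigma)$ is attainable if and only if*
$$\lambda^{1/3}+\sigma^{1/3}\ge1 .$$
3. *If $M$ contains $R$ and at least one of $R_{\rm FP}$, $R_{\rm FN}$, FPR and FNR, then $(\lambda,\sigma)$ is attainable if and only if*
$$\lambda^{1/2}+\sigma^{1/2}\ge1 .$$

*The lower bounds already hold with two targets, three inputs, and $f$ the Bayes classifier.*

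The error types are thus mutually compatible, and a cost appears only when accuracy is added to them. If all targets must hold exactly, the worst-case coverage factor is then exactly 2. Relaxing the misclassification target by a quarter always preserves 80% of the optimal coverage. Doubling it preserves all of it.

**Monotonicity in $\theta$.** Suppose that the four masses are positive at full coverage. Define

$$\kappa^\circ(x,\xi)=1-\frac{F_j(Q(x,\xi))}{F_j(p_j)},\qquad j=f(x).$$

For a predicted positive, this is the share of all false positives that rank behind it. For a predicted negative, it is the corresponding share of false negatives. Pairing two tails by their error probabilities is an idea from conditional testing [Berger et al., 1994].

**Proposition 3.** *Under $\kappa^\circ$, every metric of Table 2 is nonincreasing in $\theta$. This remains true if the prevalence changes while $\kappa^\circ$ and the laws of $X$ given $Y$ stay fixed. Moreover, for each $t\in(0,1]$, a threshold of $\kappa^\circ$ has maximal coverage among all selections for which the odds of FPR, FNR, $1-$PPV and $1-$NPV are at most $t$ times their full-coverage values.*

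**More than two classes.** For $k\ge2$ and $c\in(0,1)$, set

$$\Delta_k(c)=k-(k-1)c^{1/(k-1)} .$$

This increases strictly with $k$, from $2-c$ to the limit $1+\ln(1/c)$.

**Proposition 4.** *Consider schedules of $k$ targets with $c^*(r^1)\ge c$.*

1. *Take any number of classes, and any metrics whose numerators and denominators have the form $\mathbb E[g(X)w(X,Y)]$ with $w$ bounded and nonnegative. Every such schedule can be served with $1+\lambda=\Delta_k(c)$ and no relaxation of the targets.*
2. *Take three classes and the three rates $\mathbb P(f(X)\ne y\mid Y=y,\text{ accepted})$. Let $s\ge1$. If $1+\lambda<\Delta_k(c)/s^2$, there is an instance that no confidence function serves, even if every rate may exceed its target by a factor $s$.*

With $s=1$, the worst-case factor is exactly $\Delta_k(c)$. Since $\Delta_k$ increases strictly, Proposition 1 fails for three classes even if pairs are replaced by subfamilies of any fixed size.

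**Guarantees from a sample.** Return to two classes. Let $\kappa_f:\mathcal X\to\mathbb R$ be any given confidence function, such as the softmax response. Let $\mathcal G_f$ be the set of selections that are nondecreasing functions of $\kappa_f$ within each predicted class. It contains every threshold of $\kappa_f$ and every pair of class-specific thresholds.

From $n$ i.i.d. labelled examples, Algorithm 1 (Supplementary B) returns a new confidence function and a threshold $\theta_i$ for each target it certifies. Put $\gamma_n=\sqrt{8\ln(8/\delta)/n}$.

**Proposition 5.** *Let $\lambda\le1$ and $\sqrt\lambda+\sqrt\sigma\ge1$. With probability at least $1-\delta$, the following hold for all $i$.*

1. *If $\theta_i$ is returned, then $g_{\theta_i}$ meets $r^i[\sigma]$.*
2. *If some $g\in\mathcal G_f$ meets $r^i$ with margin $3\gamma_n$, then $\theta_i$ is returned and $\phi(g_{\theta_i})\ge\phi(g)/(1+\lambda)-2\gamma_n$.*

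There is no correction for the number of targets or metrics. When $R\notin M$, the choice $(\lambda,\sigma)=(0,1)$ relaxes nothing.

## 4 Concluding remarks

In binary classification, one well-chosen confidence function serves a whole schedule of guarantees with at least half of the optimal coverage. It only has to interleave the two predicted classes correctly. The softmax response fixes one interleaving in advance, and Table 1 shows that this can fail even under perfect calibration.

Our constants describe the worst case, and we report no experiments. The margin in Proposition 5 is cruder than exact binomial bounds, and we prove the cube-root trade-off only at the population level. We do not determine the exact trade-off when the one-sided targets may also be relaxed, or when guarantees are required within subgroups.

## A Theoretical results with proofs

Write $\rho=1/(1+\lambda)$ and $E=\mathrm{FP}+\mathrm{FN}$. The constraints are linear in $g$. Therefore a nonnegative combination of selections meeting $r$, with total weight at most 1, also meets $r$. Margins combine with the same weights.

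**Lemma A1.**

1. *If $g$ accepts masses $a$ and $b$ of predicted positives and negatives, then $h_{a,b}$ meets every target that $g$ meets, with the same margin.*
2. *The pairs $(a,b)$ for which $h_{a,b}$ meets a given target with a given margin form a compact convex set.*
3. *The pointwise maximum of a pair of two-threshold rules satisfies every one-sided constraint that both satisfy, with the same margin. Their pointwise minimum satisfies every zero-margin predictive-value constraint that either satisfies.*

*Proof.* (1) For a given accepted mass, the error mass is minimized by accepting the smallest values of $e$. So $\mathrm{FP}(g)\ge F_1(a)$ and $\mathrm{FN}(g)\ge F_0(b)$. Replacing $g$ by $h_{a,b}$ therefore moves mass from FP to TP and from FN to TN. Moving one unit from FP to TP changes $E_m-r_mD_m$ by

- $-1$ for $R$, $R_{\rm FP}$ and $1-$PPV;
- $-(1-r_m)$ for FPR and $-r_m$ for FNR;
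- $0$ for $R_{\rm FN}$ and $1-$NPV.

None of these is positive, and the other move is symmetric.

(2) By (1), the set is a linear image of a convex set of selection functions. It is compact because $F_0$ and $F_1$ are continuous.

(3) The maximum of $h_{a,b}$ and $h_{a',b'}$ is $h_{a\vee a',b\vee b'}$. For a metric with numerator FP, compare it with the rule having the larger first parameter. The numerator is the same and the denominator is no smaller. The case of FN is symmetric.

The minimum is $h_{a\wedge a',b\wedge b'}$. A PPV constraint reads $F_1(a)\le r_ma$. It passes to smaller $a$, because $F_1$ is convex and $F_1(0)=0$. The case of NPV is symmetric. □

In particular, $c^*(r)$ is attained by a two-threshold rule.

*Proof of Proposition 1.* Thresholds give nested selections, so (1) implies (2).

Assume (2), and add to the family the coverages 0 and 1 with vacuous targets. Condition (2) still holds, using $g=0$ and $g'=1$. By Lemma A1,

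$$J_i=\{a:\ h_{a,u_i-a}\text{ meets }r^i\}=[a_i^-,a_i^+]$$

is a nonempty compact interval.

Suppose $u_i\le u_j$, and let $a,a'$ be the masses of predicted positives accepted by the pair $g\le g'$ in (2). Then $a\in J_i$, $a'\in J_j$ and $0\le a'-a\le u_j-u_i$. Applying this in whichever order holds gives

$$a_i^--(u_i-u_j)_+\le a_j^+\qquad\text{for all }i,j. \tag{1}$$

As in the extension formula of McShane [1934], set

$$a(w)=\sup_i\{a_i^--(u_i-w)_+\},\qquad b(w)=w-a(w),\qquad w\in[0,1]. \tag{2}$$

The function $a$ is nondecreasing and 1-Lipschitz, and hence so is $b$. The term $i=j$ and inequality (1) show that $a(u_j)\in J_j$. In particular, $(a,b)$ runs from $(0,0)$ to $(p_1,p_0)$. Define

$$\kappa=\begin{cases}1-\min\{w:Q\le a(w)\}&\text{if }f=1,\\ 1-\min\{w:Q\le b(w)\}&\text{if }f=0.\end{cases} \tag{3}$$

Then $g_{1-w}=h_{a(w),b(w)}$. This rule has coverage $w$ and meets $r^j$ when $w=u_j$. The argument is unchanged with a margin. □

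**Lemma A2.** *Let $r\le r'$. Let $g_1,g_2$ be two-threshold rules meeting $r,r'$ with margin $\gamma$, of coverages $0<c_1\le c_2$. If $\sqrt\lambda+\sqrt\sigma\ge1$, there are selections $g\le g'$ of coverages $\rho c_1,\rho c_2$ that meet $r,r'[\sigma]$ with margin $\rho\gamma$.*

*Proof.* Take $g=\rho g_1$ and put $q=c_1/c_2$. It suffices to find $g'$ of coverage at least $\rho c_2$, because it can then be moved along the segment towards $g$.

If $\rho(2-q)\le1$, take $g'=\rho g_1+\rho(1-q)g_2$. Its weights sum to a number in $[\rho,1]$, and its coverage is $\rho c_2$.

Otherwise $q<1$, and $\tau=\rho-(1-\rho)/(1-q)$ lies in $(0,\rho]$. With $g_\vee=\max(g_1,g_2)$, take the convex combination

$$g'=(\rho-\tau)g_1+(1-\rho)g_2+\tau g_\vee\ \ge\ \rho g_1 .$$

It satisfies the one-sided constraints of $r'$ by Lemma A1. Since $\phi(g_\vee)\ge c_2$,

$$\phi(g')\ge c_2\big[\rho q+1-\rho+\tau(1-q)\big]=\rho c_2 .$$

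It remains to check $R$, if it is constrained. From $E(g_\vee)\le E(g_1)+E(g_2)$ we get $E(g')\le\rho E(g_1)+(1-\rho+\tau)E(g_2)$. These two weights sum to at least 1, so

$$E(g')+\gamma\le r'_R\,c_2\,(\rho q+1-\rho+\tau)=r'_R\,\rho c_2\Big(1+q-\frac{\lambda q}{1-q}\Big).$$

The last factor is at most $1+\sigma$ exactly when

$$\frac\sigma q+\frac\lambda{1-q}\ge1. \tag{4}$$

By the Cauchy–Schwarz inequality and its equality case, the infimum of the left side over $q\in(0,1)$ is $(\sqrt\sigma+\sqrt\lambda)^2\ge1$. □

**Lemma A3.** *If $M$ consists of $R$ and predictive values, and $\gamma=0$, then Lemma A2 holds under the weaker condition $\lambda^{1/3}+\sigma^{1/3}\ge1$.*

*Proof.* Keep $q$ and $g_\vee$. Put $g_\wedge=\min(g_1,g_2)$ and $\mu=\phi(g_\wedge)/c_2\le q$. Note that $g_\vee=g_1+g_2-g_\wedge$. As before, it suffices to have $\phi(g')\ge\rho c_2$.

If $E(g_\wedge)\ge r_R\phi(g_\wedge)$, then

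$$E(g_\vee)\le r_R\big(c_1-\phi(g_\wedge)\big)+r'_Rc_2\le r'_R\,\phi(g_\vee).$$

Thus $g_\vee$ meets $r'$, and we take $g=\rho g_1$ and $g'=g_\vee$.

Otherwise $\mu>0$, and $g_\wedge$ meets $r$ by Lemma A1. If $\mu\ge\rho q$, take $g=(\rho q/\mu)g_\wedge$ and $g'=g_2$. If $\mu<\rho q$, set

$$\beta=\frac{\rho q-\mu}{q-\mu},\qquad \alpha=\frac{\rho(1-q)}{1-\mu}, \tag{5}$$

which both lie in $[0,1]$, and take

$$g=(1-\beta)g_\wedge+\beta g_1,\qquad g'=g+\alpha(g_2-g_\wedge).$$

The coverages are $\rho c_1$ and $\rho c_2$, and $g$ meets $r$. Moreover,

$$\begin{aligned}g'&=(1-\alpha)(1-\beta)g_\wedge+(1-\alpha)\beta g_1+\alpha(1-\beta)g_2+\alpha\beta g_\vee\\&=\beta g_1+\alpha g_2+(1-\alpha-\beta)g_\wedge .\end{aligned}$$

The first line shows that $g'$ satisfies the predictive-value constraints of $r'$. If $\alpha+\beta\le1$, the second line shows that it meets all of $r'$.

If $\alpha+\beta>1$, then $q<1$ and the second line gives $E(g')\le r'_Rc_2(\beta q+\alpha)$. Put $t=\mu(1-q)/(q(1-\mu))\in(0,1)$. A direct computation gives

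$$\frac{\beta q+\alpha}{\rho}=1+\frac{(1-q)\mu}{1-\mu}-\frac{\lambda q\mu}{q-\mu}=1+qt\Big(1-\frac{\lambda}{(1-q)(1-t)}\Big).$$

This is at most $1+\sigma$ exactly when

$$\frac{\sigma}{qt}+\frac{\lambda}{(1-q)(1-t)}\ge1. \tag{6}$$

By Hölder's inequality and its equality case, the infimum of the left side over $q,t\in(0,1)$ is $(\sigma^{1/3}+\lambda^{1/3})^3\ge1$. □

*Proof of Proposition 2.*

**Sufficiency.** Put $c_i=c^*(r^i)$. To each coverage $u\in(0,\rho c_k]$, assign the target $r^{i(u)}[\sigma]$, where $i(u)$ is the least index with $u\le\rho c_i$.

For $u\le v$, apply Lemma A2 (case 3) or Lemma A3 (case 2) to optimal two-threshold rules for $r^{i(u)}$ and $r^{i(v)}$. This gives an increasing polygonal path $0\to g\to g'$. Its first segment meets $r^{i(u)}$, and the whole path meets $r^{i(v)}[\sigma]$. Its points of coverages $u$ and $v$ verify condition (2) of Proposition 1. The resulting confidence function serves the schedule, with $\theta_i=1-\rho c_i$.

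If $R\notin M$, apply the same argument with Lemma A2 and $(\lambda,\sigma)=(0,1)$, noting that $r[1]=r$. If $M=\{R\}$, rank inputs by increasing $e$ and break ties with $\xi$. This is Chow's rule: it minimizes the risk at every coverage, and the minimal risk is nondecreasing in the coverage.

**Conventions for the lower bounds.** Each cell below is one input, and masses are given up to normalization. Unmentioned targets equal 1. For small $\varepsilon>0$, $f$ is the Bayes classifier.

We may assume $\theta_1\ge\dots\ge\theta_k$. Indeed, replacing $\theta_i$ by $\min_{j\le i}\theta_j$ does not reduce its coverage, and its target is still met. With two targets, we write $x\le y$ for the accepted fractions at $\theta_1$ and $\theta_2$, and $z$ for the total mass accepted by $y$.

**Necessity in case 2.** By symmetry, assume $1-\mathrm{PPV}\in M$. Fix $0<\mu<q<1$, define $\alpha,\beta$ by (5), and consider the following distribution.

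| Cell | Prediction | Mass | Error mass |
|---|---|---|---|
| A | 1 | $\mu$ | $0$ |
| B | 1 | $1-\mu$ | $\varepsilon$ |
| C | 0 | $q-\mu$ | $\varepsilon q$ |

Both targets require $R\le\varepsilon$. The strict one also requires $\mathrm{PPV}=1$, that is, $x_B=0$. The set A∪C meets the strict target with mass $q$, and A∪B meets the lenient target with mass 1. Serving the schedule therefore forces $y_C\ge x_C\ge\beta$ and $z\ge\rho$.

Since $q\ge(q-\mu)/(1-\mu)$,

$$y_B+qy_C\ \ge\ q\beta+\frac{(1-\mu)y_B+(q-\mu)(y_C-\beta)}{1-\mu}\ \ge\ q\beta+\frac{z-\rho q}{1-\mu}.$$

The relaxed risk constraint is $y_B+qy_C\le(1+\sigma)z$. Using $\beta\le\rho$ and $z\ge\rho$, we obtain

$$1+\sigma\ \ge\ \frac1{1-\mu}-\frac qz\Big(\frac\rho{1-\mu}-\beta\Big)\ \ge\ \frac{\beta q+\alpha}{\rho}.$$

This is (6). As $\mu$ ranges over $(0,q)$, $t$ ranges over $(0,1)$. Taking the infimum gives $\sigma^{1/3}+\lambda^{1/3}\ge1$.

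**Necessity in case 3.** By symmetry, assume that $M$ contains a metric $m\in\{\mathrm{FPR},R_{\rm FP}\}$. Fix $q\in(0,1)$ and consider the following distribution.

| Cell | Prediction | Mass | Error mass |
|---|---|---|---|
| A | 1 | $q$ | $\varepsilon^2$ |
| B | 1 | $1-q$ | $\varepsilon-\varepsilon^2$ |
| C | 0 | $3\varepsilon q$ | $\varepsilon q-\varepsilon^2$ |

Both targets require $R\le\varepsilon$. The strict one also bounds $m$ by its value on A∪C. The optimal masses are at least $q$ and 1, as A∪C and A∪B show.

The constraint on $m$ rearranges to $x_A+\Lambda x_B\le x_C$, where

$$\Lambda=\frac1\varepsilon-1\ \text{ for FPR},\qquad \Lambda=\frac{(1+3\varepsilon)(1/\varepsilon-1)-(1-q)/q}{3\varepsilon}\ \text{ for }R_{\rm FP}.$$

In both cases $x_A\le x_C$ and $x_B=O(\varepsilon)$. Since $x$ accepts mass at least $\rho q$, we get $y_C\ge x_C\ge x_A\ge\rho-O(\varepsilon)$. We also have $z\ge\rho$ and $y_B\ge(z-q)/(1-q)-O(\varepsilon)$.

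The relaxed risk constraint gives $(1+\sigma)z\ge y_B+qy_C-2\varepsilon$. Hence

$$1+\sigma\ \ge\ \frac1{1-q}-\frac qz\Big(\frac1{1-q}-\rho\Big)-O(\varepsilon)\ \ge\ 1+q-\frac{\lambda q}{1-q}-O(\varepsilon).$$

Letting $\varepsilon\to0$ proves (4) for every $q$. Therefore $\sqrt\sigma+\sqrt\lambda\ge1$. □

*Proof of Proposition 3.* Mark full-coverage masses with a bar. For $w\in[0,1]$, the threshold $1-w$ of $\kappa^\circ$ is $h_{a(w),b(w)}$, where

$$a(w)=\max\{a:F_1(a)\le w\overline{\mathrm{FP}}\},\qquad b(w)=\max\{b:F_0(b)\le w\overline{\mathrm{FN}}\}.$$

By continuity, this rule has $\mathrm{FP}=w\overline{\mathrm{FP}}$ and $\mathrm{FN}=w\overline{\mathrm{FN}}$.

Since $F_1$ is convex, $a$ is concave. So $\mathrm{TP}=a(w)-w\overline{\mathrm{FP}}$ is concave and nonnegative, and $\mathrm{TP}/w$ is nonincreasing on $(0,1]$. The same holds for $\mathrm{TN}/w$. For every metric, $E_m/w$ is thus constant and $D_m/w$ is nonincreasing. Every metric is therefore nondecreasing in $w$, and it vanishes at $w=0$. A change of prevalence multiplies each of the four masses by a constant, which does not affect this argument.

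The four constraints on the odds form a target, equivalent to

$$\max\Big\{\frac{\mathrm{FP}}{\overline{\mathrm{FP}}},\frac{\mathrm{FN}}{\overline{\mathrm{FN}}}\Big\}\le t\,\min\Big\{\frac{\mathrm{TP}}{\overline{\mathrm{TP}}},\frac{\mathrm{TN}}{\overline{\mathrm{TN}}}\Big\}.$$

Take an optimal rule $h_{a,b}$, and let $w$ be its value of the left side. Then $g_{1-w}\ge h_{a,b}$. The rule $g_{1-w}$ has the same left side and no smaller right side, so it is also optimal. □

*Proof of Proposition 4.* (1) Let $g_i$ be optimal for $r^i$, with coverage $c_i$. It exists by weak-* compactness of the set of selection functions. Put $c_0=0$ and

$$\Delta=\sum_{j=1}^k\Big(1-\frac{c_{j-1}}{c_j}\Big),\qquad G_i=\frac1\Delta\sum_{j\le i}\Big(1-\frac{c_{j-1}}{c_j}\Big)g_j .$$

Then $G_1\le\dots\le G_k\le1$, and $G_i$ meets $r^i$ with coverage $c_i/\Delta$. These selections are the thresholds $-i$ of $\kappa(x,\xi)=-\min\{i:\xi\le G_i(x)\}$, where $G_{k+1}=1$. By the arithmetic–geometric mean inequality,

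$$\Delta\le k-(k-1)(c_1/c_k)^{1/(k-1)}\le\Delta_k(c).$$

(2) Choose $c'\in(c,1)$ with $1+\lambda<\Delta_k(c')/s^2$, and now put $c_j=(c')^{(k-j)/(k-1)}$. Let $w_j=\varepsilon^{k+2-j}$, and consider the following masses.

| Cell | Prediction | Class 1 | Class 2 | Class 3 |
|---|---|---|---|---|
| A | 1 | $\varepsilon$ | $0$ | $0$ |
| B$_j$, $1\le j\le k$ | 2 | $\varepsilon^2$ | $\varepsilon c_j$ | $w_j$ |
| C | 3 | $0$ | $\varepsilon^2$ | $1$ |

Target $i$ bounds the error odds of the three classes by $\varepsilon$, $\varepsilon$ and $w_i/c_i$. For small $\varepsilon$, this is a schedule. Accepting A, B$_i$ and a fraction $c_i$ of C meets target $i$ with mass at least $c_i$. The total mass is $1+O(\varepsilon)$, so $c^*(r^1)\ge c$ for small $\varepsilon$.

Multiplying the permitted rates by $s$ multiplies the permitted odds by at most $s'=s+O(\varepsilon)$. Write $x_j$ for the accepted fraction of B$_j$. The three relaxed constraints of target $i$ imply, in order,

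$$\sum_jx_j\le s',\qquad x_C\le s'\sum_jc_jx_j,\qquad x_j=O(\varepsilon)\ \text{ for }j>i .$$

Suppose that thresholds $\theta_1\ge\dots\ge\theta_k$ serve the relaxed schedule. Let $y_j$ be the fraction of B$_j$ accepted at $\theta_k$, and put $S_i=\sum_{j\le i}c_jy_j$.

At $\theta_i$ we have $x_j\le y_j$, and the coverage requirement gives $x_C\ge\rho c_i-O(\varepsilon)$. Hence $S_i\ge\rho c_i/s-O(\varepsilon)$. Summation by parts yields

$$s'\ \ge\ \sum_jy_j=\frac{S_k}{c_k}+\sum_{i<k}S_i\Big(\frac1{c_i}-\frac1{c_{i+1}}\Big)\ \ge\ \frac{\rho\,\Delta_k(c')}{s}-O(\varepsilon).$$

For small $\varepsilon$, this contradicts the choice of $c'$. □

## B Algorithm implementation

**Algorithm 1** One confidence function for a schedule.

**Require:** a sample of size $n$, $f$, $\kappa_f$, a schedule $r^1\le\dots\le r^k$, and $\delta,\lambda,\sigma$.

1. In each predicted class, fit a nonincreasing isotonic regression of the error indicator on $\kappa_f$. Extend its level sets to intervals that partition $\mathbb R$, called blocks. An unobserved class forms a single block.
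2. Let $\widehat{\mathbb P}$ be the empirical law of (predicted class, block, label). Perform the remaining steps under $\widehat{\mathbb P}$.
3. For each $i$, find by linear programming the largest coverage $\hat c_i$ that meets $r^i$ with margin $2\gamma_n$. Discard $i$ if there is none.
4. Put $u_i=\hat c_i/(1+\lambda)$. Let $a_i^-$ be the least $a$ such that $h_{a,u_i-a}$ meets $r^i[\sigma]$ with margin $\gamma_n$.
5. Add the pairs $(u,a^-)=(0,0)$ and $(1,\hat p_1)$.
6. **Return** the confidence function given by (2) and (3), and the thresholds $\theta_i=1-u_i$.

*Proof of Proposition 5.* Under $\widehat{\mathbb P}$, Lemma A1 provides two-threshold optimizers in step 3. Since $\rho\ge1/2$, Lemma A2 verifies the pair condition of Proposition 1 with margin $\gamma_n$. Step 4 is therefore well defined. Each returned $g_{\theta_i}$ has empirical coverage $\rho\hat c_i$ and meets $r^i[\sigma]$ empirically with margin $\gamma_n$. It belongs to $\mathcal G_f$, because the error rates of the blocks decrease strictly with $\kappa_f$.

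An empirical distribution function deviates from the true one by more than $t$ in supremum norm with probability at most $2e^{-2nt^2}$ [Massart, 1990]. For each of the four values of $(f(X),Y)$, apply this to the variable equal to $\kappa_f(X)$ on that event and to $-\infty$ elsewhere, with $t=\gamma_n/4$. All four bounds hold with probability at least $1-\delta$.

A nondecreasing function with values in $[0,1]$ is a mixture of indicators of upper half-lines. So on this event, each of the four masses of every $g\in\mathcal G_f$ is estimated within $\gamma_n/4$. The quantities $\phi(g)$ and $E_m(g)-r_mD_m(g)$ are combinations of these masses with coefficients in $[-1,1]$, so they are estimated within $\gamma_n$. This proves (1).

Now let $g\in\mathcal G_f$ meet $r^i$ with margin $3\gamma_n$. It then meets $r^i$ empirically with margin $2\gamma_n$. In each predicted class, the function $\widehat F_j$ of $\widehat{\mathbb P}$ is the greatest convex minorant of the points (accepted mass, error mass) given by the thresholds of $\kappa_f$ on the sample [Barlow et al., 1972, Chapter 1].

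The point given by $g$ is a mixture of these points, so it lies on or above $\widehat F_j$. By the proof of Lemma A1(1), the two-threshold rule with the same empirical masses also meets $r^i$ with margin $2\gamma_n$. Hence $i$ is retained and $\hat c_i\ge\phi(g)-\gamma_n$. Finally,

$$\phi(g_{\theta_i})\ge\rho\hat c_i-\gamma_n\ge\rho\,\phi(g)-2\gamma_n .\qquad\square$$
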